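\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\de}{\delta}
\newcommand{\ep}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\vs}{\varsigma}
\newcommand{\cS}{{\cal S}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cU}{{\cal U}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\centerline{\large\bf Degenerate Rhombuses and the Spectral Tail}
\centerline{\large\bf of White Noise on a Fermi Shell}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}
The Flip Matrix Model describes a two dimensional electron near the Fermi level
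after neglecting the almost degenerate rhombuses of momentum conservation. We show
that these rhombuses govern the tail of the spectrum. Gaussian white noise is
compressed to a momentum shell of width $\de\to0$, on a torus of side $L$ with
$\de^{-1}\ll L\le\de^{-C}$. The normalized top eigenvalue tends to $2$. For fixed
$\theta>1$ it exceeds $\theta+1/\theta$ with probability
$\exp(-(\kappa+o(1))\theta^2\de^{-1/2})$, whereas the Flip Model gives at most
$\exp(-c/\de)$. The constant $\kappa$ is given by a variational problem on the
parabola. In three dimensions the probability is $\exp(-(1+o(1))\theta^2/\de)$. The
same analysis gives the logarithmic asymptotics, at weak disorder, of the Lifshitz
tail of $(\Delta+1)^2+\la V$ on $\RR^2$ and $\RR^3$ at energies of order
$-\la^{4/3}$. In each case the rate function jumps at the spectral edge.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
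\section{Introduction}

\noindent The subject of this paper is the random operator obtained by compressing
white noise to a thin shell of momenta around the Fermi surface. The main result is
the exact exponential rate at which it has eigenvalues beyond the edge of the
semi-circle, in two and three dimensions, as the shell gets thin. The operator comes
from the Anderson Hamiltonian
$$
H=-\Delta+\la V ,
$$
for which the momenta with $|p^2-1|\lesssim\la^2$ cannot be treated by perturbation
theory. In the plane, two pairs of unit momenta with the same difference form a
rhombus. Bellissard, Magnen and Rivasseau \cite{BMR} applied this rule also to
almost flat rhombuses, where it fails, and so obtained their Flip Matrix Model. They
expected the simplification to be harmless. We ask whether the spectrum can detect
it.

\vspace{.1cm}

\noindent In the bulk of the spectrum much is known. The semi-circle law of
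\cite{BMR} (see also \cite{DR}) was extended to matrices with general symmetries in
\cite{SSB}, and to small scales in \cite{Alt}. For the Anderson model itself, $L^4$
bounds control the crossing graphs beyond the kinetic scale \cite{BDH}, and bulk
universality in finite volume is treated in \cite{Univ}.

\vspace{.1cm}

\noindent Outside the bulk we know only of upper bounds. Such bounds are the large
field estimates of the constructive approach. For a weighted version of the two
dimensional shell operator, Poirot \cite[Theorem 2]{Po} showed that the norm exceeds
its natural size by a factor $Ct\log(1/\de)$ with probability at most
$C\exp(-t^2\de^{-1/6}/2)$, for $t\ge1$. The matrix concentration inequalities of
\cite{BBH,BCSH}, which are our main tool, locate the edge. Beyond it they give a
Gaussian upper bound, with an unspecified constant and an exponent that vanishes at
the edge. Exact rates are known for the Gaussian ensembles \cite{BDG} and for
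polynomials in them \cite{GHR}. There the speed is the size of the matrix, and here it
is much smaller. Our rate function resembles instead the discontinuous one found by
Augeri \cite{Aug} for Wigner matrices with heavier than Gaussian tails.

\vspace{.1cm}

\noindent A shell is also selected, without any cutoff, by a kinetic energy that is
minimal on a circle or a sphere. Such a {\em moat band} arises from strong spin-orbit
coupling, and its disordered density of states was studied heuristically in \cite{GR}
by the self-consistent Born approximation and by instantons. We determine the tail of
the integrated density of states for the scalar model $(\Delta+1)^2+\la V$. The role
of Knapp's example in the nonlinear ground states of this operator was recognized in
\cite{LW}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Shell Model}

\noindent The Flip Model is derived in \cite{BMR} through four simplifications. The
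{\em Shell Model} treats them as follows.

\begin{itemize}
\item Momenta outside a shell of width $\de$, which plays the role of $\la^2$, are
still removed. They are restored in the moat band.
\item Space is still a single cube. We take its side larger than $\de^{-1}$ by a
factor that diverges, as slowly as we wish. For the moat band the volume is infinite.
\item The shell is not replaced by a finite set of sectors.
\item Momentum conservation is exact, so that all rhombuses are present.
\end{itemize}

\noindent In the $2N\times2N$ Flip Model the diagonal is scalar, and every other
variable fills at most four entries. After division by $\sqrt{2N}$, the top eigenvalue
is therefore a $CN^{-1/2}$-Lipschitz function of independent Gaussians. A deviation of
order one has probability at most $e^{-cN}$, where $N\asymp\de^{-1}$.

\noindent In the Shell Model the variance of $\langle\psi,V\psi\rangle$ is
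$\|\psi\|_4^4$. In the plane this is of order $\de^2$ for a state that sees only
generic rhombuses. It is of order $\de^{3/2}$ for a state carried by two opposite arcs
of length $\de^{1/2}$, which sees only degenerate ones. We will show that states of
the second kind are so few that the typical potential is free with respect to all of
them at once. The cheapest way to create an outlier is then to add a potential well
adapted to one of them.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Shell Model: notations}

\noindent Let $d\in\{2,3\}$ and $\Lambda=\RR^d/L\ZZ^d$. Sums over momenta run over
$(2\pi/L)\ZZ^d$. The potential $V$ is real Gaussian white noise, with covariance the
Dirac function. Throughout, for some fixed $C_0$,
\be\label{regime}
\de\to0,\qquad \de L\to\infty,\qquad L\le\de^{-C_0}.
\ee
A function $b$ of the momentum is identified with a Fourier multiplier, on $\Lambda$
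or on $\RR^d$. Its norm from $L^2$ to $L^4$ is written $\|b\|_{2\to4}$, and is an
increasing function of $|b|$. Let
$$
A_\eta=\{p\in\RR^d:\ |p^2-1|\le\eta\},
$$
and let $P_\eta$ be the projection on the momenta in $A_\eta$. The Shell Model is
$$
W=(L^{-d}\operatorname{rank}P_\de)^{-1/2}\,P_\de VP_\de ,
$$
normalized so that $\EE W^2=P_\de$.

\noindent Two profiles will be used: $a_0={\bf 1}_{[-1,1]}$ and
$a_1(t)=(1+t^2)^{-1/2}$. For each of them put
$$
K(a)=\|a(2\xi_1+\xi_2^2)\|_{L^2(\RR^2)\to L^4(\RR^2)}^4 .
$$
This constant is positive, and Section~\ref{sec-opt} shows that it is finite. We do
not compute it.

\noindent For the moat band, let $V$ be white noise on $\RR^d$ and
$$
q_\la(f)=\|(\Delta+1)f\|_2^2+\la\int V|f|^2 .
$$
Let $n^D_R(E)$ be the number of eigenvalues below $E$ of this form on $H^2_0$ of a
cube of side $R$. By superadditivity the integrated density of states exists:
$$
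\cN_\la(E)=\lim_{R\to\infty}R^{-d}\,\EE n^D_R(E)=\sup_R R^{-d}\,\EE n^D_R(E).
$$
Put $c_2=1/4$, $c_3=1/(4\pi)$, $y_*=(c_d/2)^{1/3}$ and $z_*=3y_*^2$. Thus $z_*$ is
the minimum of $y^2+c_d/y$ over $y>0$. Our results are the following.

\begin{theorem}\label{th-shell}
Under (\ref{regime}), $\max\spec W\to2$ in probability. For every fixed $\theta>1$,
$$
\log\PP\Big(\max\spec W\ge\theta+\frac1\theta\Big)\sim
\begin{cases}
-\dfrac{\theta^2}{6\pi K(a_0)}\,\de^{-1/2}, & d=2,\\[3mm]
-\theta^2\,\de^{-1}, & d=3 .
\end{cases}
$$
\end{theorem}

\begin{theorem}\label{th-moat}
Fix $z>z_*$, and let $y>y_*$ solve $y^2+c_d/y=z$. As $\la\downarrow0$,
$$
\log\cN_\la(-z\la^{4/3})\sim
\begin{cases}
-\dfrac{y^{5/2}}{3K(a_1)}\,\la^{-1/3}, & d=2,\\[3mm]
-8y^2\,\la^{-2/3}, & d=3 .
\end{cases}
$$
For fixed $0<z<z_*$, on the other hand, $\log\cN_\la(-z\la^{4/3})=O(|\log\la|)$.
\end{theorem}

\noindent The rank of $P_\de$ is polynomial in $1/\de$, so Theorem~\ref{th-shell} also
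gives the tail of the averaged integrated density of states of $W$. The rates do not
tend to zero as $\theta\downarrow1$ or $z\downarrow z_*$. Nothing is claimed in
shrinking windows around the edge.

\noindent Section~\ref{sec-mf} proves Theorem~\ref{th-shell}, assuming two
deterministic lemmas. These are established in Sections~\ref{sec-opt} and
\ref{sec-ent}. Theorem~\ref{th-moat} is deduced in Section~\ref{sec-moat}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mean field analysis}\label{sec-mf}

\noindent Both models are treated together. For $a=a_0$ or $a_1$ let
$$
T(p)=a\Big(\frac{p^2-1}{\de}\Big),\qquad g=L^{-d}\sum_pT(p)^2 .
$$
Since $\de L\to\infty$, sums may be compared with integrals, and
\be\label{riemann}
g\sim\frac{c_d}{\pi}\,\de\int a^2,\qquad
L^{-d}\sum_pT(p)^4\sim\frac{c_d}{\pi}\,\de\int a^4 .
\ee
The two postponed lemmas concern $T$ on $\Lambda$, in the regime (\ref{regime}).

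\begin{lemma}\label{lem-norm}
We have
$\|T\|_{2\to4}^4\sim\|TP_{1/2}\|_{2\to4}^4\sim\kappa_d(a)\,\de^{(d+1)/2}$, where
$$
\kappa_2(a)=\frac32K(a),\qquad\kappa_3(a)=\Big(\frac1{4\pi}\int a^2\Big)^2 .
$$
\end{lemma}

\begin{lemma}\label{lem-ent}
Let $\ep>0$. For small $\de$ there is a set $\cU$ of unit vectors in the range of
$P_{1/2}$, with $\log|\cU|\le C_\ep\de^{-1/6}\log L$, such that every unit vector
$\psi$ satisfies
$$
\|T\psi\|_4^2\le\|T\|_{2\to4}^2\Big(\max_{u\in\cU}|\langle u,\psi\rangle|^2+\ep\Big).
$$
\end{lemma}

\noindent Let $\ga=\ga(\de)>0$ be such that $s_\de=\ga^2L^{-d}\sum_pT(p)^4$ has a limit
$s\in(0,1]$. Define
$$
X=\ga TVT,\qquad\Sigma=\EE X^2=\ga^2gT^2,\qquad Q=1-X+\Sigma,\qquad
\vs=\ga\|T\|_{2\to4}^2 .
$$
Then $\ga^2\asymp\de^{-1}$, $\|\Sigma\|\le C$ and $\vs^2\asymp\de^{(d-1)/2}$. The
combination $X-\EE X^2$ is the one used for outliers in \cite[\S2.4]{BCSH}.

\begin{proposition}\label{prop}
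(i) If $s<1$, then $\vs^2\log\PP(\min\spec Q\le0)\to-1/2$, and the same holds with a
strict inequality in the event.

\noindent (ii) If $s=1$, then $\PP(\min\spec(Q-\ep\Sigma)<0)\to1$ for every $\ep>0$.
\end{proposition}

\noindent We use the following result \cite[Corollary 2.3]{BCSH}. Let
$Y=Y_0+\sum\xi_iY_i$, where the $Y_i$ are self-adjoint $n\times n$ matrices and the
$\xi_i$ are independent standard Gaussians. Let
$Y_{\rm free}=Y_0\otimes1+\sum Y_i\otimes s_i$, with $(s_i)$ a free semicircular
family. With $\bar Y=Y-Y_0$, put
$$
\sigma^2=\|\EE\bar Y^2\|,\quad
v^2=\sup_{\|B\|_{HS}=1}\EE|{\rm Tr}\,B\bar Y|^2,\quad
\sigma_*^2=\sup_{\|\phi\|=\|\psi\|=1}\EE|\langle\phi,\bar Y\psi\rangle|^2 .
$$
Then, with a universal constant $C$ and for all $t\ge0$,
\be\label{bcsh}
\PP\Big(|\min\spec Y-\min\spec Y_{\rm free}|>
C(v\sigma)^{1/2}(\log n)^{3/4}+C\sigma_*t\Big)\le e^{-t^2}.
\ee

\medskip\noindent{\bf Reduction to a matrix.}
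Let $\cH^\flat$ be the span of the plane waves with $|p|\le L^{d+1}$, and $T^\flat$
the restriction of $T$ to it. Let $V^\flat$ be $V$ without its Fourier modes
$|k|\le\rho:=\de^{2/3}$. Put
$$
X^\flat=\ga T^\flat V^\flat T^\flat,\qquad\cS(B)=\EE X^\flat BX^\flat,\qquad
Q^\flat=1-X^\flat+\cS(1).
$$
If $B$ is a multiplier, so is $\cS(B)$, with symbol
$$
\ga^2T^\flat(p)^2\,L^{-d}\sum_{|q-p|>\rho}T^\flat(q)^2B(q).
$$
We have $\ga^2\rho^d\to0$ and $g':=L^{-d}\sum_{|p|>L^{d+1}}T(p)^2\le CL^{-d-1}$. Hence,
for $k\ge1$,
\be\label{iter}
0\le\cS^k(1)\le s_\de^{k-1}\Sigma,\qquad
\|\cS^k(1)-s_\de^{k-1}\Sigma\|\to0\quad(k\ \hbox{fixed}).
\ee
The field $V-V^\flat$ has frequencies less than one and variance $O(\rho^d)$ at each
point. By Bernstein's inequality and a union bound on a grid,
$\EE\|V-V^\flat\|_\infty\le C\rho^{d/2}(\log L)^{1/2}=o(1/\ga)$. Replacing $T$ by
$T^\flat$ causes an error with mean square Hilbert-Schmidt norm at most
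$2\ga^2L^dgg'\le C/L$. Therefore, with $Q^\flat=1$ on the complement of $\cH^\flat$,
\be\label{close}
\EE\|Q-Q^\flat\|\to0 .
\ee

\noindent For $X^\flat$ we have $\sigma\le C$, and $\sigma_*\le\vs$ by H\"older's
inequality. Different modes of $V$ fill different entries, so
$$
v^2\le\ga^2\max_{|k|>\rho}m(k),\qquad m(k)=L^{-d}\sum_pT(p)^2T(p-k)^2 .
$$
For small $\eta$,
\be\label{overlap}
|A_\eta\cap(A_\eta+k)|\le C\eta^2/|k|+C\eta^{3/2}.
\ee
Indeed, write $p=k/2+(u,w)$ with $u$ along $k$ and $w\in\RR^{d-1}$. Then
$|u|\le\eta/|k|$, and $w^2$ is within $\eta$ of $1-(u+|k|/2)^2$. If $d=3$, the
admissible $w$ have measure $O(\eta)$. If $d=2$, they have measure $O(\eta^{1/2})$
always, and $O(\eta)$ when $4\eta\le|k|\le1$. For $|k|\le4\eta$ use
$|A_\eta|\le C\eta$.

\noindent Take $\eta=\de^{11/12}$. Outside $A_\eta$ we have $T^2\le\de^{1/6}$. Inside,
we count lattice points by (\ref{overlap}) for $A_{2\eta}$. This gives
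$m(k)\le C\de^{7/6}$ for $|k|>\rho$, so $v^2\le C\de^{1/6}$. By (\ref{bcsh}), for fixed
$\ep>0$ and small $\de$, every deterministic self-adjoint $B$ on $\cH^\flat$ satisfies
\be\label{conc}
\PP\big(|\min\spec(Q^\flat-B)-\min\spec(Q_{\rm free}-B)|>\ep\big)
\le e^{-c\ep^2/\vs^2}.
\ee
Here $Q_{\rm free}$ is the free model of $Q^\flat$ on $\cH^\flat$, and $B$ also denotes
$B\otimes1$.

\medskip\noindent{\bf The free operator is a square.}
Write $X^\flat=\sum\xi_iX_i$. Realize $s_i=l_i+l_i^*$ on the full Fock space, with
vacuum $\Omega$ and creation operators satisfying $l_i^*l_j=\de_{ij}$. Put
$\ell=\sum X_i\otimes l_i$. Then $\ell^*B\ell=\cS(B)$, and we obtain an identity of
Ihara-Bass type:
\be\label{square}
Q_{\rm free}=1-\ell-\ell^*+\ell^*\ell=(1-\ell)^*(1-\ell).
\ee
Moreover $\|\ell^k\|^2=\|\cS^k(1)\|$. If $s<1$, (\ref{iter}) shows that
$(1-\ell)^{-1}=\sum\ell^k$ has norm at most $c_0^{-1/2}$, for some $c_0\in(0,1]$
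independent of small $\de$. In particular $Q_{\rm free}\ge c_0$.

\medskip\noindent{\bf Lower bound in (i).}
Fix $0<\ep<1/3$. By Lemma~\ref{lem-norm} there is a unit vector $\phi\in\cH^\flat$
with $\ga\|T\phi\|_4^2\ge(1-\ep)\vs$. Let $h$ be the positive multiple of $|T\phi|^2$
with $L^2$ norm $r=(1+3\ep)/\vs$, and $B=\ga T^\flat hT^\flat$. Then $B\ge0$ and
$\langle\phi,B\phi\rangle\ge1+\ep$. Take
$$
\Psi=\sum_{k\ge0}\ell^k(\phi\otimes\Omega).
$$
The terms lie in different levels of Fock space, and $B$ preserves the levels. Thus
$\langle\Psi,B\Psi\rangle\ge1+\ep$, while $\langle\Psi,Q_{\rm free}\Psi\rangle=1$ by
(\ref{square}). It follows that $\min\spec(Q_{\rm free}-B)\le-\ep c_0$.

\noindent By (\ref{close}) and (\ref{conc}), the operator $Q(V+h)=Q(V)-\ga ThT$ has
negative spectrum with probability tending to one. The Cameron-Martin formula,
restricted to the event $\int hV\le r$, gives
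$$
\PP(\min\spec Q<0)\ge\tfrac14\,e^{-r^2/2-r}.
$$
Let $\de\to0$ and then $\ep\to0$.

\medskip\noindent{\bf Upper bound in (i).}
As in \cite{CD}, the point is that the relevant directions have small entropy. Let
$u\in\cH^\flat$ be a unit vector and $\Pi_u$ the projection on it. We have
$\|\Pi_u\ell\|^2=\|\cS(\Pi_u)\|\le\vs^2$. Hence, for every $\Psi$,
$$
\|\Pi_u\Psi\|\le\|(1-\ell)\Psi\|+\vs\|\Psi\|\le(1+\vs c_0^{-1/2})\,\|(1-\ell)\Psi\| .
$$
For fixed $0<\ep<1/2$ and small $\de$ this gives $Q_{\rm free}\ge(1-\ep)\Pi_u$. Since
also $Q_{\rm free}\ge c_0$,
$$
Q_{\rm free}\ge(1-2\ep)\Pi_u+\ep c_0 .
$$
Take $\cU$ from Lemma~\ref{lem-ent} with accuracy $\ep c_0/8$. Then
$\log|\cU|=o(\vs^{-2})$. By (\ref{conc}), a union bound and (\ref{close}), the set
$$
{\cal G}=\{V:\ Q(V)\ge(1-2\ep)\Pi_u+\ep c_0/4\ \hbox{ for all }u\in\cU\}
$$
has probability tending to one. Let $\|h\|_2\le r=(1-2\ep)/\vs$. Every unit vector
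$\psi$ satisfies
$$
|\langle\psi,\ga ThT\psi\rangle|\le\ga r\|T\psi\|_4^2\le
(1-2\ep)\max_{u\in\cU}|\langle u,\psi\rangle|^2+\ep c_0/8 .
$$
So $Q(V+h)\ge\ep c_0/8$ for all $V\in{\cal G}$ and all such $h$. By the Gaussian
isoperimetric inequality \cite{Bor}, a set of probability at least $1/2$, enlarged by
the $L^2$ ball of radius $r$, has probability at least $1-e^{-r^2/2}$. Therefore
$\PP(\min\spec Q\le0)\le e^{-r^2/2}$, and (i) is proved.

\medskip\noindent{\bf The critical case (ii).}
Let $\phi$ be a normalized plane wave with momentum in $A_\de$. The number
$b=\langle\phi,\Sigma\phi\rangle$ stays between two positive constants. Fix $n$ and put
$\Psi=\sum_{k=0}^{n-1}\ell^k(\phi\otimes\Omega)$. By (\ref{iter}) and (\ref{square}),
$$
\langle\Psi,(Q_{\rm free}-\ep\cS(1))\Psi\rangle
=\|(1-\ell)\Psi\|^2-\ep\|\ell\Psi\|^2=1+b-\ep nb+o(1).
$$
This is at most $-1$ if $n$ is large enough, and $\|\Psi\|^2\le Cn$. Now
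(\ref{iter}), (\ref{close}) and (\ref{conc}) give (ii). \hfill$\square$

\medskip\noindent{\bf Proof of Theorem~\ref{th-shell}.}
Take $a=a_0$ and $\ga=g^{-1/2}/\theta$. Then $s=\theta^{-2}$. On the range of $P_\de$
we have $\theta Q=\theta+\theta^{-1}-W$, and elsewhere $Q=1$. For $\theta>1$, part (i)
gives the exponent
$$
\frac1{2\vs^2}=\frac{\theta^2g}{2\|P_\de\|_{2\to4}^4}.
$$
If $d=2$, then $g\sim\de/(2\pi)$ and $\kappa_2=\frac32K(a_0)$. If $d=3$, then
$g\sim\de/(2\pi^2)$ and $\kappa_3=1/(4\pi^2)$. These are the stated rates. Part (ii),
with $\theta=1$, shows that $\max\spec W>2-\ep$ with probability tending to one.
\hfill$\square$

\medskip\noindent The degenerate rhombuses are indeed responsible for the two
dimensional speed. Fix $0<\rho_0<1$, and keep in $W$ only the modes of $V$ with
$\rho_0\le|k|\le2-\rho_0$. For these, the proof of (\ref{overlap}) gives
$m(k)\le C\de^2$, so the top eigenvalue becomes $C\de^{1/2}$-Lipschitz. By Jensen's
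inequality its mean is at most $\EE\max\spec W=2+o(1)$. It therefore exceeds a fixed
$x>2$ with probability at most $e^{-c/\de}$, as in the Flip Model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The optimal fluctuation at leading order}\label{sec-opt}

\noindent This section proves Lemma~\ref{lem-norm}. Let
$\cE f(x)=\int_{S^{d-1}}e^{ix\cdot\omega}f(\omega)\,d\omega$. By the Stein-Tomas
theorem, $\cE$ maps $L^2(S^{d-1})$ to $L^6$ if $d=2$, and to $L^4$ if $d=3$. Integrate
this bound over the radii and, if $d=2$, interpolate with $L^2$. This gives, on
$\RR^d$,
\be\label{st}
\|P_\eta\|_{2\to4}\le C\eta^{(d+1)/8}
\ee
for $\eta\le1/2$. For larger $\eta$ the same bound follows from
$\|P_\eta\|_{2\to4}\le C|A_\eta|^{1/4}$.

\medskip\noindent{\bf From the torus to the whole space.}
We use a standard transference argument. Let $\chi$ be smooth, real and supported in
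the open unit cube, with $\|\chi\|_2=1$. Put $\chi_y=L^{-d/2}\chi((\cdot-y)/L)$. Then
$\nu_L=(2\pi)^{-d}|\hat\chi_0|^2$ is a probability density on the scale $1/L$. For a
bounded symbol $b\ge0$ define $\tilde b=(b^2*\nu_L)^{1/2}$. For a trigonometric
polynomial $w$ on $\Lambda$, Plancherel's theorem, duality and Minkowski's inequality
give
\begin{align*}
\|\tilde bw\|_{L^2(\Lambda)}^2&=\int_\Lambda\|b(\chi_yw)\|_{L^2(\RR^d)}^2\,dy
\le\|b\|_{2\to4,\RR^d}^2\int_\Lambda\|\chi_yw\|_{4/3}^2\,dy\\
&\le\|b\|_{2\to4,\RR^d}^2\,\|w\|_{L^{4/3}(\Lambda)}^2 .
\end{align*}
Thus $\|\tilde b\|_{2\to4,\Lambda}\le\|b\|_{2\to4,\RR^d}$.

\noindent Take first $b=P_{2\eta}$ with $\eta\ge\de$. Since $\de L\to\infty$, we have
$\tilde b\ge1/2$ on $A_\eta$. So (\ref{st}) holds on $\Lambda$ for $\eta\ge\de$. Put
$T_M=TP_{M\de}$ for $M\ge1$. Summing over dyadic shells, on which $a(t)\le1/|t|$, we get
\be\label{tail}
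\|T-T_M\|_{2\to4}\le CM^{-1/2}\de^{(d+1)/8}.
\ee
This allows us to replace $T$ by $TP_{1/2}$, or, with a small relative error, by $T_M$
with $M$ fixed.

\noindent Take next $b(p)=a((p^2-1)/\de')$ on $A_{2M\de}$ and $b=0$ elsewhere, where
$\de'=(1+\ep)\de$. Then $T_M\le(1+o(1))\tilde b$. As $\ep$ is arbitrary, it suffices
to prove the upper bound of Lemma~\ref{lem-norm} for $T_M$ on $\RR^d$, for each fixed
$M$.

\medskip\noindent{\bf Three dimensions.}
Foschi's theorem \cite{Fos} states that $\|\cE f\|_4\le2\pi\|f\|_{L^2(S^2)}$. In polar
coordinates,
$$
T_M\psi(x)=(2\pi)^{-3}\int r^2T_M(r)\,\cE[\hat\psi(r\,\cdot)](rx)\,dr .
$$
The inequalities of Minkowski and Schwarz give
$$
\|T_M\psi\|_4^2\le\frac{\|\psi\|_2^2}{2\pi}\int r^{1/2}T_M(r)^2\,dr
\le(1+o(1))\,\frac{\de}{4\pi}\Big(\int a^2\Big)\|\psi\|_2^2 .
$$
For the lower bound on $\Lambda$, take $\psi(x)=L^{-3}\sum_pT(p)e^{ip\cdot x}$. Then
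$\|\psi\|_2^2=g$ and $g^{-1}T\psi(x)\to\sin|x|/|x|$ pointwise. The fourth power of
this limit has integral $\pi^2$. By Fatou's lemma,
$\|T\|_{2\to4}^4\ge(1-o(1))\pi^2g^2$, which matches the upper bound by
(\ref{riemann}).

\medskip\noindent{\bf Two dimensions: the rhombus rule.}
Let $\eta$ be small and $n=\lceil\eta^{-1/3}\rceil$. Divide the directions modulo
$\pi$ into $n$ equal arcs, and rotate this partition by a uniform random angle. This
cuts $A_\eta$ into $n$ {\em double sectors}, each made of two opposite pieces. Let
$\|F\|_{L^2(\RR^2)}\le1$ with $\hat F$ supported in $A_\eta$, and let $F_j$ be the part
of $F$ in the $j$-th double sector. We claim that
\be\label{rhombus}
\Big|\,\|F\|_4^4-{\rm Av}\sum_j\|F_j\|_4^4\,\Big|\le C\eta^{3/2+1/20},
\ee
where ${\rm Av}$ is the average over the angle.

\noindent The difference is a constant times the integral of
$\hat F(p_1)\hat F(p_2)\overline{\hat F(p_3)\hat F(p_4)}$ over $p_1+p_2=p_3+p_4$,
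weighted by the probability that the four momenta are not all in one double sector.
Let $F^*$ have Fourier transform $|\hat F|$, and put $\beta=\eta^{2/5}$. If all the
angles between the lines $\RR p_i$ are at most $\beta$, the weight is $O(n\beta)$. By
(\ref{st}), this region contributes at most
$Cn\beta\|F^*\|_4^4\le C\eta^{3/2+1/15}$.

\noindent Otherwise some pair of momenta makes an angle larger than $\beta$. Call $k$
their sum if the pair is $(p_1,p_2)$ or $(p_3,p_4)$, and their difference in the other
cases. The map $p\mapsto(|p|^2,|k-p|^2)$ is at most two to one, with Jacobian
$4|p\wedge(k-p)|\ge c\beta$. So for given $k$ the first momentum of the pair lies in a
set of measure at most $C\eta^2/\beta$. By the Schwarz inequality, first on this set
and then in $k$, the contribution is at most
$$
C(\eta^2/\beta)^{1/2}\|F^*\|_4^2\le C\eta^{4/5+3/4}.
$$
This proves (\ref{rhombus}).

\medskip\noindent{\bf Two dimensions: the constant.}
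Apply (\ref{rhombus}) to $F=T_M\psi$, with $\|\psi\|_2=1$ and $\eta=M\de$. Write
$F_j=F_++F_-$ for the two opposite pieces, and $\psi_\pm$ for the corresponding parts
of $\psi$. Rotate so that $F_+$ has its frequencies near $(1,0)$, and set
$p=(1+\de\xi_1,\de^{1/2}\xi_2)$. On this piece $|p_1-1|\le C\de^{2/3}$, hence
$$
(p^2-1)/\de=2\xi_1+\xi_2^2+O(\de^{1/3}).
$$
There $T_M\le(1+o(1))\,a\big((2\xi_1+\xi_2^2)/(1+o(1))\big)$. By scaling, and by
symmetry for $F_-$,
$$
\|F_\pm\|_4^4\le(1+o(1))K(a)\de^{3/2}\|\psi_\pm\|_2^4 .
$$
The functions $|F_+|^2+|F_-|^2$, $F_+\bar F_-$ and $\bar F_+F_-$ have disjoint Fourier
supports. Therefore
$$
\|F_j\|_4^4=\|F_+\|_4^4+\|F_-\|_4^4+4\|F_+F_-\|_2^2
\le\tfrac32\big(\|F_+\|_4^2+\|F_-\|_4^2\big)^2 .
$$
Summing over $j$ gives $\|F\|_4^4\le(\frac32K(a)+o(1))\de^{3/2}$. The factor $3/2$
comes from the flip. It is the antipodal gain of \cite{CS,FLS}.

\noindent For the lower bound, take $\hat\Phi$ smooth and compactly supported in the
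interior of the set where $a(2\xi_1+\xi_2^2)>0$. Put $U=a(2\xi_1+\xi_2^2)\Phi$. By
density, the supremum of $\|U\|_4^4/\|\Phi\|_2^4$ is $K(a)$. Let $f$ be the
periodization on $\Lambda$ of
$$
{\rm Re}\big(e^{ix_1}U(\de x_1,\de^{1/2}x_2)\big).
$$
For small $\de$ we can write $f=T\psi$, with $\hat\psi$ supported where $\hat f$ is.
Since $\de L\to\infty$,
$$
\|f\|_4^4\sim\tfrac38\,\de^{-3/2}\|U\|_4^4,\qquad
\|\psi\|_2^2\sim\tfrac12\,\de^{-3/2}\|\Phi\|_2^2 .
$$
Hence $\liminf\de^{-3/2}\|T\|_{2\to4}^4\ge\frac32K(a)$. By (\ref{st}) and
(\ref{tail}), this also shows that $K(a)<\infty$. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The entropy of the concentrated states}\label{sec-ent}

\noindent It remains to prove Lemma~\ref{lem-ent}. Call a set {\em small} if its
cardinality is at most $\exp(C_\ep\de^{-1/6}\log L)$. Write $t=\|T\|_{2\to4}$, and use
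(\ref{tail}) to fix $M$ with $\|T-T_M\|_{2\to4}\le\ep t$.

\noindent Suppose that the image under $T_M$ of the unit ball is covered by a small
set of $L^4$ balls of radius $\ep t$. For each center $\Phi$, choose $w$ with
$\|w\|_{4/3}=1$ and $\langle w,\Phi\rangle=\|\Phi\|_4$. Then $\|T_Mw\|_2\le t$. Choose a
unit vector $u$ in the range of $P_{1/2}$ with $T_Mw=\|T_Mw\|_2\,u$. If $T_M\psi$ lies
in the ball around $\Phi$, then
$$
t\,|\langle u,\psi\rangle|\ge|\langle w,T_M\psi\rangle|\ge\|T\psi\|_4-3\ep t .
$$
Squaring and renaming $\ep$ gives the lemma.

\noindent To construct the covering, multiply $T_M\psi$ by $\varphi(\cdot/L)$, where
$\varphi$ is a Schwartz function with compactly supported Fourier transform and
$\varphi\ge1$ on $[0,1]^d$. The product has bounded norm in $L^2(\RR^d)$, and its
spectrum lies in $A_\eta$ with $\eta=2M\de$. So it suffices to show, for every
$\ep>0$, that the set
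$$
{\cal F}=\{F:\ \|F\|_{L^2(\RR^d)}\le1,\ {\rm supp}\,\hat F\subset A_\eta\}
$$
is covered in $L^4([0,L]^d)$ by a small set of balls of radius $C\ep\eta^{(d+1)/8}$,
with $C$ independent of $\ep$.

\noindent We use a greedy decomposition. Given $\tau>0$ and a family of {\em atoms}
$e$ of norm at most one in a Hilbert space, every $F$ in the unit ball can be written
\be\label{greedy}
F=F'+\sum_{i\le\tau^{-2}}c_ie_i,\qquad|c_i|\le1,\quad\|F'\|\le1,\quad
\sup_e|\langle e,F'\rangle|\le\tau .
\ee
Indeed, as long as $|\langle e,F\rangle|>\tau$ for some $e$, subtracting
$\langle e,F\rangle e$ lowers $\|F\|^2$ by at least $\tau^2$.

\medskip\noindent{\bf Two dimensions.}
The atoms $e_{S,x}$ have Fourier transforms
$2\pi|S|^{-1/2}{\bf 1}_S(p)e^{-ip\cdot x}$. Here $x\in\RR^2$, and $S$ is any rotation
of a double sector, so that $|S|\asymp\eta^{4/3}$. Take $\tau=\ep^2\eta^{1/12}$ in
(\ref{greedy}). Then $F'\in{\cal F}$ and $\|F_j'\|_\infty\le C|S|^{1/2}\tau$. By
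(\ref{rhombus}),
$$
\|F'\|_4^4\le C\eta^{4/3}\tau^2+C\eta^{3/2+1/20}\le C\ep^4\eta^{3/2}
$$
for small $\de$. Since $S$ has bounded perimeter,
$|e_{S,x}(x')|\le C|S|^{-1/2}|x-x'|^{-1}$. Atoms with $|x|\ge L^{20}$ are thus smaller
than $L^{-10}$ on the cube. The others depend on $x$ and on the angle of $S$, uniformly
on the cube, with Lipschitz constant at most $L^C$. So the terms $c_ie_i$ are
approximated within $L^{-10}$ on the cube by $L^C$ functions. There are at most
$\ep^{-4}\eta^{-1/6}$ terms, which gives the required covering.

\medskip\noindent{\bf Three dimensions.}
We use the refined Stein-Tomas inequality of Frank, Lieb and Sabin
\cite[Proposition 5.1]{FLS}. Let $(\chi_\alpha)$ be a finite smooth partition of unity
on $S^2$, subordinate to sufficiently small caps. For a dyadic square $I$ in the
tangent plane at the center of the $\alpha$-th cap, let $\tilde I$ be its lift to the
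cap. There are $C$ and $\vartheta\in(0,1)$ such that
$$
\|\cE f\|_4\le C\|f\|_2^{1-\vartheta}\Big(\sup_{\alpha,I}|I|^{-1/2}
\|\cE({\bf 1}_{\tilde I}\chi_\alpha f)\|_\infty\Big)^{\vartheta}.
$$
Squares of side at most one suffice. The atoms in $L^2(S^2)$ are now
$$
e(\omega)=c|I|^{-1/2}{\bf 1}_{\tilde I}(\omega)\chi_\alpha(\omega)e^{-ix\cdot\omega},
$$
with $c$ chosen so that their norms are at most one. With $\tau=\ep^{1/\vartheta}$,
(\ref{greedy}) shows that for $\|f\|_2\le1$ the function $\cE f$ is within $C\ep$, in
$L^4$, of a sum of at most $\tau^{-2}$ terms $c_i\cE e_i$.

\noindent Let $F\in{\cal F}$. In polar coordinates $F(x)=\int(\cE f_r)(rx)\,dr$, with
$\int\|f_r\|_2\,dr\le C\eta^{1/2}$. So $F/(C\eta^{1/2})$ is the mean of a random
function of the form $(\cE f)(r\,\cdot)$, where $\|f\|_2\le1$ and $1/2\le r\le2$. These
functions are bounded in $L^4$, a space of type 2. Hence some average of
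$\lceil\ep^{-2}\rceil$ of them is within $C\ep$ of the mean (Maurey's argument
\cite{Pis}). It follows that $\eta^{-1/2}F$ is within $C\ep$ of a sum of $C_\ep$ terms
$c_i(\cE e_i)(r_i\,\cdot)$ with bounded coefficients.

\noindent Finally, van der Corput's lemma in one of the two variables of $I$ gives
$$
|\cE e(x')|\le C\min\big(|I|^{1/2},\ |I|^{-1/2}|x-x'|^{-1/2}\big).
$$
(One uses the second derivative of the phase if $x-x'$ has a substantial component
along the axis of the cap, and a first derivative otherwise.) A term is therefore
$O(L^{-10})$ on the cube unless $|I|\ge L^{-20}$ and $|x|\le L^{50}$. This leaves $L^C$
squares, and the dependence on $(c_i,r_i,x)$ is Lipschitz with constant at most $L^C$.
We obtain a covering by $L^{C_\ep}$ balls. Lemma~\ref{lem-ent} is proved, and with it
Proposition~\ref{prop} and Theorem~\ref{th-shell}. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
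\section{The moat band}\label{sec-moat}

\noindent We now prove Theorem~\ref{th-moat}. Put $H_0=(\Delta+1)^2$. For $E>0$,
consider on the torus
$$
Y=\la(H_0+E)^{-1/2}V(H_0+E)^{-1/2}.
$$
It is Hilbert-Schmidt because $d<4$:
$$
\EE\|Y\|_{HS}^2=\la^2L^d\Big(L^{-d}\sum_p\frac1{(p^2-1)^2+E}\Big)^2 .
$$
Thus $q_\la$ is closed and bounded below on $H^2(\Lambda)$, and also on the subspace
$H^2_0$ of the cube. Let $n(\la,E)$ be the number of periodic eigenvalues below $-E$.
By the Birman-Schwinger principle, $n(\la,E)\le\|Y\|_{HS}^2$.

\medskip\noindent{\bf The torus.}
Let $L\sim\la^{-2}$ and $E\sim z\la^{4/3}$ with $z>0$. By the equivalence of Gaussian
moments, $(\EE n^k)^{1/k}\le C_k\la^{-C}$ with $C$ independent of $k$. Hence, for every
$k$,
\be\label{holder}
\PP(n\ge1)\le\EE n\le C_k\la^{-C}\,\PP(n\ge1)^{1-1/k}.
\ee
Take $a=a_1$, so that $H_0+\de^2=\de^2T^{-2}$, and take $\ga=\la/\de^2$. As forms,
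\be\label{bs}
\de^{-2}\,T(H_0+\la V+E)T=1+\ga TVT+\frac{E-\de^2}{\de^2}\,T^2 .
\ee
If $\de\sim y\la^{2/3}$, then (\ref{regime}) holds, and (\ref{riemann}) gives
$$
\de^2+\la^2g/\de^2\sim(y^2+c_d/y)\la^{4/3},\qquad s=\frac{c_d}{2y^3}=(y_*/y)^3 .
$$

\noindent Let $z>z_*$, and let $y$ be as in the theorem. The function $y^2+c_d/y$ is
strictly increasing beyond $y_*$, and $g$ is continuous in $\de$. So we can choose
$\de\sim y\la^{2/3}$ with $E=\de^2+\la^2g/\de^2$ exactly. This is the self-consistent
Born equation. With this choice (\ref{bs}) equals $Q(-V)$, which has the law of $Q$,
and $s<1$. Proposition~\ref{prop}(i) and Lemma~\ref{lem-norm} give
\be\label{torus}
\log\PP(n\ge1)\sim-\frac1{2\vs^2}\sim-\frac{\de^{(7-d)/2}}{2\kappa_d(a_1)\la^2}.
\ee
Since $\kappa_2(a_1)=\frac32K(a_1)$ and $\kappa_3(a_1)=1/16$, these are the rates of
Theorem~\ref{th-moat}. By (\ref{holder}), $\log\EE n$ has the same asymptotics.

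\noindent If $0<z<z_*$, take $\de=y_*\la^{2/3}$. Then $s=1$, and (\ref{bs}) equals
$Q(-V)-\ep_\la\Sigma$ with $\ep_\la\to(z_*-z)/(2y_*^2)>0$. By
Proposition~\ref{prop}(ii), $\PP(n\ge1)\to1$.

\medskip\noindent{\bf Infinite volume.}
Fix $L=\la^{-2}$. On $\RR^d$, or on the torus, choose a partition
$\sum_j\chi_j^2=1$ made of translates of one smooth function of $x/L$. We take bounded
overlap, and each support inside a cube of side $L$. We have
$\|\nabla f\|_2\le C(\|(\Delta+1)f\|_2+\|f\|_2)$, and the commutators
$[\Delta,\chi_j]$ are first order with coefficients $O(1/L)$. Hence
$$
\sum_j\|(\Delta+1)\chi_jf\|_2^2\le(1+\ep)\|(\Delta+1)f\|_2^2+\ep\|f\|_2^2,
\qquad\ep=C/L .
$$
Since $V$ commutes with the $\chi_j$, it follows that
\be\label{ims}
\sum_jq_{(1+\ep)\la}(\chi_jf)\le(1+\ep)\,q_\la(f)+\ep\|f\|_2^2 .
\ee
The map $f\mapsto(\chi_jf)_j$ is an isometry. Apply (\ref{ims}) on a cube of side
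$R\to\infty$. The min-max principle bounds its counting function by those of
$C(R/L)^d$ Dirichlet cubes of side $L$, each of which is bounded by the periodic one.
Therefore
$$
\cN_\la(-E)\le CL^{-d}\,\EE\,n\big((1+\ep)\la,\ (1+\ep)E-\ep\big).
$$
Conversely, apply (\ref{ims}) on the torus with coupling $\la/(1+\ep)$. A periodic
eigenvalue below $-(E+\ep)/(1+\ep)$ produces an eigenvalue of $q_\la$ below $-E$ in one
of a bounded number of Dirichlet cubes of side $L$. Since $\cN_\la$ is the supremum
over cubes,
$$
\cN_\la(-E)\ge cL^{-d}\,
\PP\Big(n\Big(\frac{\la}{1+\ep},\frac{E+\ep}{1+\ep}\Big)\ge1\Big).
$$
For $E=z\la^{4/3}$ we have $\ep=O(\la^2)=o(E)$. The torus estimates therefore apply to
both bounds, with the same value of $z$. They give the rate (\ref{torus}) if $z>z_*$,
and upper and lower bounds by powers of $\la$ if $0<z<z_*$. This proves
Theorem~\ref{th-moat}. \hfill$\square$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
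\end{document}
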